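# A SHORT PROOF OF THE LINEAR CONVERGENCE OF THE BREGMAN PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Zhu proved that the Bregman proximal point algorithm, with proximal parameters bounded away from zero, converges linearly in function value and in Bregman distance when the convex objective has a minimizer and is strongly convex relative to a Legendre function. We derive their theorem, with the same constant, directly from the definitions, by evaluating one affine function at two points. The argument is a stripped-down form of the classical three-point analysis, with no auxiliary lemma, tuned weight or summation. It also gives their estimate for the iterates when the Legendre function is strongly convex and smooth. Among one-step arguments on two consecutive iterates and a minimizer, neither of the two convexity inequalities it uses can be omitted.

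**Keywords.** Bregman proximal point algorithm; Linear convergence; Relative strong convexity.

## 1. Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be proper, lower semicontinuous and convex, and suppose that the problem

$$\min_x f(x) \tag{1.1}$$

has a nonempty solution set $X^*$. The proximal point algorithm (PPA) [1, 2] solves (1.1) by repeatedly minimizing $f$ plus a quadratic penalty. Censor and Zenios [3] replaced the penalty by a Bregman distance $D_h$, which gives the Bregman PPA

$$x_{k+1}=\arg\min_x\big\{\lambda_k f(x)+D_h(x,x_k)\big\},\qquad \lambda_k>0. \tag{1.2}$$

For its basic convergence theory, see [4, 5]. Guo and Zhu [6] studied the case where $f$ is $\mu$-strongly convex relative to a Legendre function $h$ and $\lambda_k\ge\lambda>0$. Their main result [6, Theorem 3.1 and (3.7)] is that, for $x^*\in X^*$,

$$f(x_k)-f(x^*)+\mu D_h(x^*,x_k)\le \frac{f(x_0)-f(x^*)+\mu D_h(x^*,x_0)}{(1+\lambda\mu)^k}. \tag{1.3}$$

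They apply relative strong convexity twice, rewrite the results by two Bregman identities, and average them with a tuned weight. Two further arguments give the contraction of $D_h(x^*,x_k)$ and a rate for $\|x_k-x^*\|$.

The other standard route to such rates starts from the three-point inequality of Chen and Teboulle [4], or a strongly convex version of it, and sums it with geometric weights. See [7] for gradient methods, [8, Section 10] for mirror proximal methods, and [9, Theorem 2.3] for an abstract form. Closely related recent results are those of Traoré and Ochs [10, Theorem 5.4], who obtain the factor $1/(1+\lambda\mu)$ for a stochastic version of (1.2) up to a noise term, and of Chirinos-Rodríguez et al. [11, Theorem 2.4]. The latter avoid summation and assume only restricted relative strong convexity, but use a growth lemma and a symmetry coefficient of $h$.

Our proof uses a single object, the affine function $D_h(\cdot,x_k)-D_h(\cdot,x_{k+1})$. Its slope supplies the subgradient, its value at $x_{k+1}$ is nonnegative, and its value at $x^*$ is the progress made by the step. One inequality results, and the three convergence theorems of [6] follow from it.

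That inequality is not new: it is the strongly convex three-point inequality at $x^*$, and a discrete counterpart of the Lyapunov estimate for mirror flow (compare [12, Theorem 2]). The simplification lies in reaching it without preparatory results and in reading (1.3) from it without weights or sums. A three-point argument pruned of everything unnecessary uses the same two convexity inequalities as ours. We do not improve on that count, and we show that no one-step argument, in a sense made precise below, can do so.

Section 2 fixes the definitions. Section 3 gives the proof, its consequences and the minimality statement, and Section 4 concludes.

## 2. Preliminary

Only three definitions are needed.

**Definition 2.1.** [13] A proper, lower semicontinuous, convex function $h:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is a *Legendre function* if it is differentiable and strictly convex on $\operatorname{int}(\operatorname{dom}h)\neq\emptyset$, and $\|\nabla h\|\to\infty$ along every sequence in this set that converges to one of its boundary points.

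**Definition 2.2.** [14] For $x\in\operatorname{int}(\operatorname{dom}h)$ and $y\in\mathbb{R}^n$, the *Bregman distance* is

$$D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle. \tag{2.1}$$

It is finite exactly when $y\in\operatorname{dom}h$. It is nonnegative because $h$ is convex, and it is $o(\|y-x\|)$ as $y\to x$ because $h$ is differentiable at $x$.

**Definition 2.3.** [6, 7] Let $\mu>0$. The function $f$ is *$\mu$-strongly convex relative to $h$* if

$$f(y)\ge f(x)+\langle g,y-x\rangle+\mu D_h(y,x) \tag{2.2}$$

whenever $x\in\operatorname{int}(\operatorname{dom}h)$, $g\in\partial f(x)$ and $y\in\operatorname{dom}f$.

**Remark 2.1.** As in [6], the sequence (1.2) is taken to be well defined. Thus each subproblem attains a finite minimum, and each $x_k$ lies in $\operatorname{int}(\operatorname{dom}h)$, as it must for $D_h(\cdot,x_k)$ to make sense. We allow $f(x_0)=+\infty$.

## 3. Linear Convergence of the Bregman PPA

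For $x^*\in X^*$, write

$$d_k=D_h(x^*,x_k),\qquad E_k=f(x_k)-f(x^*)+\mu d_k,\qquad q=\frac1{1+\lambda\mu}.$$

**Theorem 3.1.** *Let $f$ be proper, lower semicontinuous, convex, and $\mu$-strongly convex relative to a Legendre function $h$. Let $x^*\in X^*$, and let $\{x_k\}$ be generated by (1.2) with $\lambda_k\ge\lambda>0$. Then $d_0<\infty$ and, for all $k\ge0$,*

$$f(x_{k+1})-f(x^*)\le d_k/\lambda,\qquad d_{k+1}\le q\,d_k,\qquad E_{k+1}\le qE_k. \tag{3.1}$$

*In particular, (1.3) holds, and $f(x_k)\to f(x^*)$ and $D_h(x^*,x_k)\to0$ linearly with factor $q$.*

*Proof.* Put $z=x_{k+1}$ and

$$A=D_h(\cdot,x_k)-D_h(\cdot,z).$$

The term $h(\cdot)$ cancels, so $A$ is affine, and we regard it as defined on all of $\mathbb{R}^n$. Also $A(z)=D_h(z,x_k)\ge0$.

By (1.2), $z$ minimizes $(\lambda_kf+A)+D_h(\cdot,z)$. Hence it minimizes the convex function $\lambda_kf+A$. Indeed, if this function were smaller by $c>0$ at some $y$, it would be smaller by at least $ct$ at $z+t(y-z)$ for $0<t\le1$, where $D_h(\cdot,z)$ is only $o(t)$.

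Thus $-\nabla A/\lambda_k\in\partial f(z)$, and (2.2) with $x=z$ and $y=x^*$ gives

$$\boxed{\ \lambda_kE_{k+1}\le A(x^*)-A(z)\le A(x^*)=d_k-d_{k+1}.\ } \tag{3.2}$$

(The first inequality shows that $x^*\in\operatorname{dom}h$, so every $d_k$ is finite.)

Both $f(z)-f(x^*)$ and $\mu d_{k+1}$ are nonnegative. Keeping one or the other on the left of (3.2) gives the first two claims. Finally, comparing $z$ with $x_k$ in (1.2) shows that $f(z)\le f(x_k)$. Therefore

$$\lambda\mu E_{k+1}\le\mu(d_k-d_{k+1})\le E_k-E_{k+1},$$

which is the third claim. □

This proves Theorems 3.1 and 3.2 of [6], and $h=\frac12\|\cdot\|^2$ gives their Corollary 3.1. The first bound below is their Theorem 3.3. It is a linear rate when $\lambda>(\beta-\alpha)/(\alpha\mu)$, while the second bound is a linear rate for every $\lambda>0$.

**Corollary 3.1.** *In the setting of Theorem 3.1, suppose also that $h:\mathbb{R}^n\to\mathbb{R}$ is $\alpha$-strongly convex with $\alpha>0$ and that $\nabla h$ is $\beta$-Lipschitz. Then*

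$$\|x_k-x^*\|\le\Big(\frac{\beta q}{\alpha}\Big)^k\|x_0-x^*\|\quad\text{and}\quad\|x_k-x^*\|\le\sqrt{\frac\beta\alpha}\;q^{k/2}\,\|x_0-x^*\|.$$

*Proof.* The assumptions give $\frac\alpha2\|y-x\|^2\le D_h(y,x)\le\frac\beta2\|y-x\|^2$, so the second bound follows from $d_k\le q^kd_0$.

For the first, put $e=x_{k+1}-x^*$. Inequality (2.2) at $x=x^*$ with $g=0$ gives $f(x_{k+1})-f(x^*)\ge\frac{\mu\alpha}2\|e\|^2$, so $E_{k+1}\ge\mu\alpha\|e\|^2$. By the first inequality of (3.2),

$$\lambda\mu\alpha\|e\|^2\le\langle\nabla h(x_k)-\nabla h(x_{k+1}),e\rangle\le\beta\|x_k-x^*\|\,\|e\|-\alpha\|e\|^2,$$

where the last step adds and subtracts $\nabla h(x^*)$. Hence $\|e\|\le(\beta q/\alpha)\|x_k-x^*\|$. □

In this setting each subproblem is proper, lower semicontinuous and strongly convex, so the iterates exist automatically.

**Remark 3.1.** No factor smaller than $q$ works for all Legendre functions. On $\mathbb{R}$, take $h(x)=|x|^r/r$ with $r>1$, $f=\mu h$, $\lambda_k=\lambda$ and $x_0=1$. Then $x^*=0$ and $h'(x_{k+1})=q\,h'(x_k)$, so $x_k=q^{k/(r-1)}$. Each of $f(x_k)$, $d_k$ and $E_k$ is a fixed positive multiple of $x_k^r$. Each therefore contracts by exactly $q^{r/(r-1)}$, which tends to $q$ as $r\to\infty$.

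We now ask whether a proof could use fewer convexity inequalities. Fix $k$, take $\lambda_k=\lambda$, and write $x_*=x^*$. A *one-step argument* sees only the data

$$T_i=(x_i,h_i,p_i,f_i,g_i),\qquad i\in\{*,k,k+1\},$$

which stand for a point, the value and gradient of $h$ there, and the value and a subgradient of $f$ there. It may use the minimality relations

$$g_*=0,\qquad\lambda g_{k+1}=p_k-p_{k+1},\qquad f_*\le f_{k+1}\le f_k. \tag{3.3}$$

With $D_{i,j}=h_i-h_j-\langle p_j,x_i-x_j\rangle$, it may also use any of the twelve convexity inequalities

$$H_{i,j}:\ D_{i,j}\ge0,\qquad S_{i,j}:\ f_i\ge f_j+\langle g_j,x_i-x_j\rangle+\mu D_{i,j}\qquad(i\ne j). \tag{3.4}$$

Here $d_i=D_{*,i}$ and $E_i=f_i-f_*+\mu d_i$. Treating such data as free variables is the viewpoint of performance estimation [15].

**Proposition 3.1.** *A subset of (3.4), together with (3.3), implies $d_{k+1}\le qd_k$ for all data and all $\lambda,\mu>0$ if and only if it contains both $H_{k+1,k}$ and $S_{*,k+1}$. The same holds for $E_{k+1}\le qE_k$.*

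*Proof.* The inequalities $S_{*,k+1}$ and $H_{k+1,k}$ are the two inequalities in (3.2). The rest of the proof of Theorem 3.1 uses only (3.3), so they suffice.

For necessity, take $n=1$, $\lambda=\mu=1$ and $T_*=(0,0,0,0,0)$, so that $q=\frac12$. Both examples below satisfy (3.3).

First let $T_k=(1,1,2,1,2)$ and $T_{k+1}=(2,1,1,1,1)$. Every $S_{i,j}$ holds with equality, and every $D_{i,j}$ with $i\neq j$ equals $1$ except $D_{k+1,k}=-2$. Thus only $H_{k+1,k}$ fails, yet $d_{k+1}/d_k=E_{k+1}/E_k=1>q$.

Next let $T_k=(5,25,10,25,10)$ and $T_{k+1}=(4,16,8,16,2)$. Then $D_{i,j}=(x_i-x_j)^2\ge0$. Each $S_{i,j}$ with $j\ne k+1$ holds with equality, and $S_{k,k+1}$ reads $25\ge19$. Thus only $S_{*,k+1}$ fails, yet $d_{k+1}/d_k=E_{k+1}/E_k=16/25>q$. □

**Remark 3.2.** The proofs of Theorems 3.1 and 3.2 in [6] each use four of the inequalities (3.4). The additional pair is $S_{k,k+1},H_{k,k+1}$ in the first and $S_{k+1,*},H_{k+1,*}$ in the second. Our proof replaces both pairs by the immediate comparisons $f(x^*)\le f(x_{k+1})\le f(x_k)$. This is why the symmetrization identity, the relative monotonicity of $\partial f$ and the averaging weight are no longer needed.

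## 4. Conclusions

For a relatively strongly convex objective and proximal parameters bounded away from zero, the linear convergence of the Bregman PPA follows from the values of $D_h(\cdot,x_k)-D_h(\cdot,x_{k+1})$ at $x_{k+1}$ and at a minimizer. This recovers the three convergence theorems of Guo and Zhu under their respective hypotheses and with their constants. The factor $1/(1+\lambda\mu)$ is optimal over the class of all Legendre functions, and every one-step proof of the contraction, in the sense of Proposition 3.1, must contain the two convexity inequalities used here.
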